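\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On the geometry of one-dimensional Dynkin games\\ with incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a geometric solution of Dynkin games with incomplete information on one side, for a Brownian motion absorbed at the ends of an interval, finitely many scenarios and continuous, ordered, time-independent payoffs. The value is the support function of a section of a relative convex hull: the hull of the hypograph of the lower payoffs, taken inside the hypograph of the upper payoffs. We characterize this hull by a local condition, approximate the value at an explicit rate by a recursion of taut strings, and construct $\epsilon$-optimal strategies for both players. With curved chords, the formula for the value also holds when the scenario determines a $C^1$ drift. Under convexity assumptions, which cover two scenarios with one convex and one concave lower payoff, we reduce the driftless game to a deterministic maximization over monotone functions. This gives a saddle point made of Az\'ema--Yor rules and random thresholds. Finally, the Bellman functions of $C^2$ functionals on BMO, for functions with values in a bounded interval, are shown to be conjugates of such values.
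\end{abstract}

\section{Introduction}

In this paper we study a zero-sum stopping game in which two players watch the same one-dimensional diffusion. The payoffs depend on a scenario which is drawn before the start and told to Player 1 only. Player 2 has a prior, and she learns from the fact that her opponent has not stopped yet. Our aim is to determine the value and the strategies from the shape of the payoff functions.

The model is due to Gr\"un \cite{G}, who built on the work of Aumann and Maschler \cite{AM} and of Cardaliaguet and Rainer \cite{CR}. For a finite horizon and any dimension, she identified the value as the viscosity solution of a double obstacle problem with a convexity constraint. She also described an optimal strategy of the informed player, provided that an optimal martingale of beliefs is given. Gensbittel and Gr\"un \cite{GG} considered privately observed Markov chains. De Angelis, Merkulov and Palczewski \cite{DMP} proved that saddle points exist under very general information structures, and De Angelis, Palczewski and Smith \cite{DPS} characterized them by martingale conditions.

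These results do not say how to solve a given game. Solutions for diffusions have been found case by case, by guessing and verifying a free boundary. De Angelis, Ekstr\"om and Glover \cite{DEG} solve an example with unknown drift and linear payoffs. The work closest to ours is that of De Angelis, Hobson and Palczewski \cite{DHP}, where the informed player knows through which end a Brownian motion will leave an interval. Under smoothness, sign and root conditions, they verify an ansatz in which he randomizes at new maxima and his opponent stops below a function of the maximum.

With complete information no guess is needed in dimension one. The value of a stopping problem is a concave majorant (Dynkin and Yushkevich \cite{DY}, Dayanik and Karatzas \cite{DK}). The value of a Dynkin game is a string pulled taut between the two payoffs (see Ekstr\"om and Villeneuve \cite{EV}, Peskir \cite{P} and Sexton \cite{S}). We find the corresponding construction for incomplete information, for absorbed Brownian motion and continuous, ordered, time-independent payoffs.

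With $I$ scenarios, draw the lower and the upper payoff vectors as two curves in $\R^{1+I}$. Start from the hypograph of the lower curve, and keep adding segments which join points already obtained and stay in the hypograph of the upper curve. The sections of the closure of this set have the value as their support function (Theorem \ref{thm:value}). A local criterion identifies the set (Theorem \ref{thm:unique}). The segments give $\epsilon$-optimal strategies for Player 2, and a recursion of ordinary taut strings gives $\epsilon$-optimal strategies for Player 1 (Theorem \ref{thm:strings}). If the scenario also determines a $C^1$ drift, the formula for the value remains true with curved segments (Theorem \ref{thm:drift}).

In a second part we obtain an exact saddle point. Suppose that there are two scenarios, with lower payoff convex in one and concave in the other. Then the game reduces to a maximization over the law of the point at which Player 2 stops. She waits for the exit from an interval and then follows an Az\'ema--Yor rule \cite{AY}. Player 1 draws an interval at time $0$ and stops when the diffusion leaves it. No smoothness is needed. The same holds for any number of convex and concave scenarios if the starting point lies below the stopping regions of the convex ones (Theorem \ref{thm:static}).

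The two-scenario case turns out to be equivalent to a problem of harmonic analysis. When the convex scenario also has a convex upper payoff, the conjugate of the value is a Bellman function of the kind used to prove sharp inequalities on BMO (Theorem \ref{thm:bellman}). Such functions were computed by Slavin and Vasyunin \cite{SV} and by Ivanisvili, Stolyarov, Vasyunin and Zatitskiy \cite{ISVZ}.

Several tools come from elsewhere. Hulls were described through constrained martingales by Aumann and Hart \cite{AH} and, for non-convex domains, by Stolyarov and Zatitskiy \cite{SZ}. Successive exit times are the device of Chacon and Walsh \cite{CW}. The use of vector payoffs and of projections goes back to Blackwell \cite{B}. The affine comparison functions of Sections 5 and 6 are inspired by the rearrangement arguments of Klemes \cite{Kl} and of \cite{SZ}, and the splitting in Proposition \ref{prop:lower} by the splitting lemma in \cite{SV}. We do not treat finite horizons, higher dimensions, or the perfect Bayesian refinement studied in \cite{DHP}.

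\section{Description of the game}

\subsection{Setup and standing assumptions}

Let $X$ be a Brownian motion started at $x\in[0,1]$ and absorbed at the first time $\zeta$ at which it hits $\{0,1\}$. We denote its augmented filtration by $(\mathcal F_t)$ and its running maximum by $M$. Let $\Delta(I)$ be the simplex of $\R^I$, let $e_i$ be the coordinate vectors and put $\one=(1,\ldots,1)$. Inequalities between vectors, strict or not, are meant in every coordinate.

The payoffs are two maps $f,h:[0,1]\to\R^I$. In scenario $i$, Player 1 pays $h_i(X)$ if he stops first and $f_i(X)$ if Player 2 stops first. The vectors $f(0)$ and $f(1)$ are the terminal payoffs. The following is assumed in the whole paper.

\medskip
{\bf Assumption (A)}
\begin{itemize}
\item[(i)] $h$ is continuous.
\item[(ii)] $f$ is bounded, continuous on $(0,1)$ and upper semicontinuous at $0$ and $1$.
\item[(iii)] $f\leq h$.
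\end{itemize}
Thus the terminal payoff may lie anywhere between the two stopping payoffs, as in \cite{G}.

\begin{rem}
Perpetual discounted games reduce to this setting by the usual transformation (compare \cite{DK,EV}). Let $Y$ be a regular diffusion with natural boundaries, let $\psi_\pm$ be its increasing and decreasing $r$-harmonic functions for some $r>0$, and put $\psi=\psi_++\psi_-$. Under the change of measure $e^{-rt}\psi(Y_t)/\psi(Y_0)$, the process $(\psi_+/\psi)(Y)$ is a time change of $X$. The payoffs are divided by $\psi$. They satisfy (A), with zero terminal payoff, if they are continuous, ordered and $o(\psi)$ at both boundaries.
\end{rem}

\subsection{Random stopping times}

Let $\mathcal T$ be the set of stopping times bounded by $\zeta$. For $\tau,\sigma\in\mathcal T$ put
\begin{equation}
J_i(x,\tau,\sigma)=\E\Big[h_i(X_\tau)1_{\{\tau\leq\sigma,\ \tau<\zeta\}}+f_i(X_\sigma)1_{\{\sigma<\tau\}\cup\{\tau=\zeta\}}\Big].
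\end{equation}
We also use the payoff in which ties are settled the other way,
\begin{equation}
J^\circ_i(x,\tau,\sigma)=\E\big[h_i(X_\tau)1_{\tau<\sigma}+f_i(X_\sigma)1_{\sigma\leq\tau}\big]\leq J_i(x,\tau,\sigma).
\end{equation}
Our lower bounds hold for $J^\circ$ and our upper bounds for $J$. The results therefore remain true for any tie payoff between $f$ and $h$.

\begin{defi}
A randomized stopping time is a jointly measurable family of elements of $\mathcal T$, indexed by a private uniform variable independent of everything else. The set of these is $\mathcal T^r$, and $J_i,J_i^\circ$ are extended to it by integration. We say that $\nu\in\mathcal T^r$ \emph{guarantees} $u\in\R^I$ if $J_i(x,\tau,\nu)\geq u_i$ for all $i$ and all $\tau\in\mathcal T$.
\end{defi}

Given $p\in\Delta(I)$, Player 1 chooses $\mu\in(\mathcal T^r)^I$ to minimize, and Player 2 chooses $\nu\in\mathcal T^r$ to maximize,
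\[
J(x,p,\mu,\nu)=\sum_{i=1}^Ip_iJ_i(x,\mu_i,\nu).
\]

\subsection{An example}\label{sec:example}

Let $I=2$, $0<\delta\leq\frac12$ and
\[
f_1(x)=x^2,\qquad h_1(x)=x^2+\delta^2,\qquad f_2''=-2\rho\ \text{ on }[0,1],
\]
where $\rho\geq0$ is continuous and nonincreasing. Any continuous $h_2\geq f_2$ will do. In scenario 1, Player 2 gains at rate $1$ while the game lasts, and Player 1 can end it for the fee $\delta^2$. In scenario 2 she loses at rate $\rho(X)$.

Put $z^*=1-2\delta$ and define $\beta$ on $[0,z^*]$ by
\begin{equation}\label{eq:beta}
\delta\beta'=\beta-\rho,\qquad \beta(z^*)=\frac1{2\delta^2}\int_{z^*}^1(1-y)\rho(y)\,dy.
\end{equation}
Suppose that $z=x-\delta\in[0,z^*]$ and $p_1>p_2\beta(z)$, and let $Z_t=(M_t-\delta)\wedge z^*$. We show in Section \ref{sec:back} that
\begin{equation}\label{eq:example}
V(x,p)=p_1(x^2+\delta^2)+p_2\big(f_2(z)+\delta f_2'(z)-2\delta^2\beta(z)\big)
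\end{equation}
is the value, and that the following strategies are optimal. Player 2 stops when $X$ falls to $Z$. Player 1 never stops in scenario 2. In scenario 1 he is still in the game at time $t$ with conditional probability $p_2\beta(Z_t)/p_1$.

The distance $\delta$ at which Player 2 trails the maximum has a geometric meaning. The tangent to $h_1$ drawn from $(z,f_1(z))$ touches $h_1$ at $z+\delta$.

\section{Value of the game}

The lower and upper values are
\[
V^-(x,p)=\sup_{\nu}\inf_{\mu}J(x,p,\mu,\nu),\qquad V^+(x,p)=\inf_{\mu}\sup_{\nu}J(x,p,\mu,\nu).
\]
They are Lipschitz in $p$ and satisfy $V^-\leq V^+$. In both, the inner optimization can be restricted to non-random stopping times. Consider the closed subsets of $[0,1]\times\R^I$
\[
F=\{(x,u):u\leq f(x)\}\ \subset\ D=\{(x,u):u\leq h(x)\}.
\]
For $S\subset D$ write $S_x=\{u:(x,u)\in S\}$.

\begin{defi}
A \emph{chord} is a segment contained in $D$ whose endpoints have different $x$-coordinates. A set is \emph{stable} if it contains every chord whose endpoints it contains. The \emph{hull} $K$ is the smallest closed stable subset of $D$ containing $F$.
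\end{defi}

\begin{thm}\label{thm:value}
Under (A), for all $(x,p)\in[0,1]\times\Delta(I)$,
\begin{equation}\label{eq:value}
V(x,p):=V^-(x,p)=V^+(x,p)=\sup_{u\in K_x}\langle p,u\rangle.
\end{equation}
Every vector which Player 2 can guarantee from $x$ belongs to $K_x$. Conversely, if $u\in K_x$ and $\epsilon>0$, then $u-\epsilon\one$ is guaranteed by a stopping time made of finitely many successive exits from intervals.
\end{thm}

The next result takes the place of uniqueness for the obstacle problem. Call $z\in S$ \emph{locally exposed} if the restriction to $S$ of some linear function has a strict local maximum at $z$.

\begin{thm}\label{thm:unique}
Under (A), $K$ is the only closed stable set $S$ with $F\subset S\subset D$ which agrees with $F$ over $x=0$ and $x=1$ and has no locally exposed point outside $F$.
\end{thm}

The comparison argument needed for this theorem is given in the appendix.

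When $I=1$ the hull is the hypograph of a function, the taut string, which we denote by $\operatorname{TS}(f,h)$. For general $I$ and $m\in\mathbb N^I$ put $|m|=\sum_im_i$, and define $W_0=0$ and, for $m\neq0$,
\begin{equation}\label{eq:rec}
W_m=\operatorname{TS}\big(\langle m,f\rangle,H_m\big),\qquad H_m=\min_{i:\,m_i>0}\big(W_{m-e_i}+h_i\big).
\end{equation}
Let $\omega=\sup_{i,x}h_i(x)-\inf_{i,x}f_i(x)$.

\begin{thm}\label{thm:strings}
Under (A), for all $x\in[0,1]$ and $n\in\mathbb N^I$ with $N=|n|\geq1$,
\begin{equation}
0\leq\frac{W_n(x)}N-V\Big(x,\frac nN\Big)\leq2\omega\sqrt{\frac IN}.
\end{equation}
For the prior $n/N$, the strategy of Player 1 constructed in Section \ref{sec:informed} keeps the expected payoff at or below $W_n(x)/N$.
\end{thm}

\section{Strategies from the hull}

\subsection{Regularity properties}

Let $F^0=F$, and let $F^{j+1}$ be the union of $F^j$ and of all chords with endpoints in $F^j$. The set $F^\infty=\bigcup_jF^j$ is stable. It is also downward closed in $u$, because a chord translated downwards is a chord.

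\begin{lem}\label{lem:hull}
The hull $K$ is the closure of $F^\infty$. Moreover:
\begin{itemize}
\item[(i)] $K_x=F_x$ for $x\in\{0,1\}$;
\item[(ii)] if $u\in K_x$ and $\epsilon>0$, then $(y,u-\epsilon\one)\in F^\infty$ for all $y$ in a neighbourhood of $x$;
\item[(iii)] each $K_x$ is convex.
\end{itemize}
\end{lem}

\begin{proof}
We first prove (i) and (ii) for the closure of $F^\infty$. For each $\epsilon>0$, (A) provides $c$ such that $F$ lies in the closed convex set $\{u\leq f(0)+(\epsilon+cx)\one\}$. The closure of $F^\infty$ then lies in it too. This gives (i) at $0$, and the point $1$ is treated alike.

For (ii) let $x\in(0,1)$. Choose $\kappa>0$ such that $h\geq u-\frac\epsilon2\one$ on $[x-\kappa,x+\kappa]\subset[0,1]$. Choose a vector $\underline u\leq u-\epsilon\one$ which is below all values of $f$. There are points $x'$ arbitrarily close to $x$ with $(x',u-\frac\epsilon2\one)\in F^\infty$. The segments from such a point to $(x\pm\kappa,\underline u)$ are chords, so they lie in $F^\infty$. If $x'$ and $y$ are close enough to $x$, one of them passes above $(y,u-\epsilon\one)$. At an endpoint we can take $x'=x$ by (i), and we use the single chord pointing inwards.

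By (ii), a chord with endpoints in the closure of $F^\infty$ lies in $F^\infty$ once it is lowered by $\epsilon\one$. Hence the closure is stable, and it equals $K$.

For (iii) we may assume $x\in(0,1)$. Let $u,u'\in K_x$. For small $\kappa$, the segment from $(x-\kappa,u-\epsilon\one)$ to $(x+\kappa,u'-\epsilon\one)$ is a chord with endpoints in $K$. So $\frac12(u+u')-\epsilon\one\in K_x$ for every $\epsilon>0$. As $K_x$ is closed, it is convex.
\end{proof}

\begin{lem}\label{lem:taut}
The hull has no locally exposed point outside $F$. If $I=1$, then $W=\operatorname{TS}(f,h)$ is continuous, lies between $f$ and $h$, and equals $f$ at $0$ and $1$. It is concave on open intervals where $W<h$, and convex on open intervals where $W>f$.
\end{lem}

\begin{proof}
Suppose that a linear function $\ell$ has a strict local maximum on $K$ at $z\notin F$. Take a small closed ball $B$ around $z$, disjoint from $F$, and $c<\ell(z)$ such that $\ell\leq c$ on $K\cap\partial B$. Remove from $K$ the relatively open set $K\cap B\cap\{\ell>c\}$. The remainder is closed and contains $F$. A chord with endpoints in the remainder lies in $K$, and $\ell\leq c$ at both ends of its intersection with $B$. Hence the remainder is stable, contrary to the minimality of $K$.

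Let $I=1$. Continuity and the boundary values follow from the closedness of $K$ and Lemma \ref{lem:hull}. Where $W<h$, short segments between points of the graph are chords, so $W$ is locally concave. If $W$ is not convex on an open interval where $W>f$, then for suitable $c$ and $\epsilon>0$ the function $W(y)-cy+\epsilon y^2$ has a local maximum there. The corresponding point of the graph is locally exposed, which is impossible.
\end{proof}

By induction, the pair $(\langle m,f\rangle,H_m)$ satisfies (A), so the recursion \eqref{eq:rec} is well defined.

\subsection{Strategies for the uninformed player}

\begin{prop}\label{prop:uninformed}
Let $(x,u)\in F^j$. There are $\sigma\in\mathcal T$, made of at most $j$ successive exits from intervals, and a bounded continuous martingale $U$ such that
\[
U_0=u,\qquad U_t\leq h(X_t)\ \text{ for }t\leq\sigma,\qquad U_\sigma\leq f(X_\sigma).
\]
In particular $\sigma$ guarantees $u$.
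\end{prop}

\begin{proof}
For $j=0$ take $\sigma=0$. A point of $F^{j+1}\setminus F^j$ lies on a chord with endpoints in $F^j$. This chord is the graph of an affine map $a$ over an interval $[l,r]$. Put $U_t=a(X_t)$ until $X$ leaves $(l,r)$, and then apply the induction hypothesis at the endpoint reached. Finally, $J_i^\circ(x,\tau,\sigma)\geq\E[U^i_{\tau\wedge\sigma}]=u_i$ for every $\tau$.
\end{proof}

\subsection{Strategies for the informed player}\label{sec:informed}

Let $n\in\mathbb N^I$ and $N=|n|\geq1$. Player 1 starts with $n_i$ tokens of colour $i$. While his stock is $m\neq0$, he waits for the first time $t<\zeta$ at which $W_m(X_t)=H_m(X_t)$. He then spends a token of the first colour attaining the minimum in \eqref{eq:rec}, and continues with the new stock. Several tokens may be spent at the same instant.

This procedure does not involve the scenario. Let $\tau_{ij}$ be the time at which the $j$-th token of colour $i$ is spent, with $\tau_{ij}=\zeta$ if it never is. Let $\mu_i$ choose uniformly among $\tau_{i1},\ldots,\tau_{in_i}$. If $n_i=0$, then $\mu_i$ is irrelevant.

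\begin{prop}\label{prop:informed}
For all $\sigma\in\mathcal T$ we have $J(x,n/N,\mu,\sigma)\leq W_n(x)/N$.
\end{prop}

\begin{proof}
Let $n(t)$ be the stock left after time $t$. Let $C_t$ be the sum of $h_i(X_{\tau_{ij}})$ over the tokens spent up to and including time $t$. The process $W_{n(t)}(X_t)+C_t$ does not jump when a token is spent. Between spending times it is a bounded supermartingale, by the concavity in Lemma \ref{lem:taut}. Since $W_m\geq\langle m,f\rangle$,
\[
NJ(x,n/N,\mu,\sigma)=\E\big[\langle n(\sigma),f(X_\sigma)\rangle+C_\sigma\big]\leq W_n(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:value} and \ref{thm:strings}}\label{sec:proof}

It remains to compare $W_n$ with $v(x,m)=\sup_{u\in K_x}\langle m,u\rangle$. The case $\omega=0$ is trivial. After an affine change of the payoffs we may therefore assume that $\omega=1$ and $\one\leq f\leq h\leq2\cdot\one$. For $\eta>0$ and $m\in\mathbb N^I$ put
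\[
w(y,m)=\max_{u\in K_y}\Big\{\langle m,u\rangle-\frac\eta2\|u\|^2\Big\},
\]
with the Euclidean norm. The maximizer $\pi(y,m)$ is the projection of $m/\eta$ on $K_y$.

\begin{lem}\label{lem:w}
The functions $w$ and $\pi$ are continuous in $y$, and:
\begin{itemize}
\item[(i)] $\langle m,f(y)\rangle-2I\eta\leq w(y,m)\leq v(y,m)$;
\item[(ii)] if $\pi_i(y,m)=h_i(y)$, then $m_i\geq1$ and $w(y,m-e_i)+h_i(y)\leq w(y,m)+\frac1{2\eta}$;
\item[(iii)] $w(\cdot,m)$ is concave on open intervals where $\pi(\cdot,m)<h$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from $f(y)\in K_y$, and it shows that $\pi(\cdot,m)$ is bounded. Let $y_j\to y$. Lemma \ref{lem:hull}(ii) gives $\liminf w(y_j,m)\geq w(y,m)$. Every limit point of $\pi(y_j,m)$ belongs to $K_y$, so it is the unique maximizer at $y$. This proves continuity.

Since $K_y$ is downward closed, $\pi_i\leq m_i/\eta$. So $\pi_i=h_i(y)\geq1$ forces $m_i>0$. By strong concavity, for $u\in K_y$,
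\[
\langle m-e_i,u\rangle-\frac\eta2\|u\|^2\leq w(y,m)-\frac\eta2(u_i-\pi_i)^2-u_i\leq w(y,m)-\pi_i+\frac1{2\eta},
\]
which gives (ii).

If $\pi(y,m)<h(y)$ and $l<r$ are close to $y$, the segment from $(l,\pi(l,m))$ to $(r,\pi(r,m))$ is a chord, so it lies in $K$. The function being maximized is concave along it. Hence $w(\cdot,m)$ is concave near $y$, which gives (iii).
\end{proof}

We claim that
\begin{equation}\label{eq:claim}
W_m\leq w(\cdot,m)+2I\eta+\frac{|m|}{2\eta}\qquad\text{for all }m\in\mathbb N^I.
\end{equation}
For $m=0$ this follows from (i). Assume it for all vectors with sum smaller than $|m|$. By (i), it holds for $m$ wherever $W_m=\langle m,f\rangle$, and in particular at $0$ and $1$. By (ii) and the inequality $W_m\leq W_{m-e_i}+h_i$, it holds wherever $\pi_i=h_i$ for some $i$.

Consider a component of the open set where \eqref{eq:claim} fails. There $W_m$ is convex and $w(\cdot,m)$ is concave. The difference of the two sides is then convex and positive, and it vanishes at both ends of the component. This is impossible, so \eqref{eq:claim} holds.

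Take $\eta=\frac12\sqrt{N/I}$ and $p=n/N$. Lemma \ref{lem:hull}(ii), Propositions \ref{prop:uninformed} and \ref{prop:informed}, and \eqref{eq:claim} give
\begin{equation}\label{eq:chain}
v(x,p)\leq V^-(x,p)\leq V^+(x,p)\leq\frac{W_n(x)}N\leq v(x,p)+2\sqrt{\frac IN}.
\end{equation}
Replacing $n$ by its multiples proves \eqref{eq:value} for rational $p$. The finite convex function $v(x,\cdot)$ is continuous on the relative interior of each face of $\Delta(I)$, and rational points are dense there. So \eqref{eq:value} holds for all $p$, and \eqref{eq:chain} is Theorem \ref{thm:strings}.

If Player 2 guarantees $u$, then $\langle p,u\rangle\leq v(x,p)$ for all $p\in\Delta(I)$. Since $K_x$ is closed, convex and downward closed, $u\in K_x$. The converse statement follows from Lemma \ref{lem:hull}(ii) and Proposition \ref{prop:uninformed}. \qed

\section{Alternative representation}

\subsection{A deterministic formula}

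Fix $x\in(0,1)$. Call scenario $i$ \emph{passive} if there is a concave function between $f_i$ and $h_i$. This is the case when $f_i$ is concave. Call it \emph{active} if it is not passive and $f_i$ is convex.

For an active scenario, let $k_i$ be the convex envelope of the lower semicontinuous function equal to $h_i$ on $(0,1)$ and to $f_i$ at $0$ and $1$. Then $k_i$ is continuous, $f_i\leq k_i\leq h_i$, and $k_i=f_i$ at the endpoints. Moreover $k_i$ is affine on each component of $\{k_i<h_i\}\cap(0,1)$. It is the value of scenario $i$ under complete information, where Player 1 stops on $\{k_i=h_i\}$.

\medskip
{\bf Assumption (B)} Every scenario is active or passive, and one of the following holds:
\begin{itemize}
\item[(i)] at most one scenario is active;
\item[(ii)] $k_i$ is affine on $[0,x]$ for every active scenario $i$.
\end{itemize}

Let $\mathcal Q(y)$ be the set of nondecreasing right-continuous functions $\varphi:[0,1)\to[0,1]$ with $\int_0^1\varphi=y$. These are the quantile functions of the laws with mean $y$. Put $\varphi(1)=\varphi(1-)$ and define the tail averages
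\[
L(q)=\frac1q\int_0^q\varphi,\qquad R(q)=\frac1{1-q}\int_q^1\varphi,
\]
extended by continuity to $[0,1]$. For scalar convex functions $f\leq k$, with $k$ continuous, let
\begin{equation}\label{eq:Lambda}
\Lambda(\varphi;f,k)=\min_{0\leq q\leq q'\leq1}\Big\{q\,k(L(q))+\int_q^{q'}f(\varphi)+(1-q')\,k(R(q'))\Big\}.
\end{equation}
Jensen's inequality and the choice $q=q'=0$ show that $f(y)\leq\Lambda(\varphi;f,k)\leq k(y)$. Put $\Lambda_i(\varphi)=\Lambda(\varphi;f_i,k_i)$ for active $i$, and $\Lambda_i(\varphi)=\int_0^1f_i(\varphi)$ for passive $i$.

The function $R$ is strictly increasing up to the first $q$ with $R(q)=\varphi(q)$, and both functions are constant afterwards. Hence $\gamma(R(q))=\varphi(q)$ defines a nondecreasing function $\gamma$ on $[y,R(1)]$. We use the theorem of Az\'ema and Yor \cite{AY} in the following form. If $X_0=y$ and
\begin{equation}\label{eq:AY}
\sigma_\varphi=\inf\{t:X_t\leq\gamma(M_t)\},
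\end{equation}
then $X_{\sigma_\varphi}$ has quantile function $\varphi$.

\begin{defi}\label{def:trailing}
Let $\varphi\in\mathcal Q(x)$ be non-constant and let $0<q<1$. The \emph{trailing rule} $\sigma_{\varphi,q}$ waits until $X$ leaves $(L(q),R(q))$. From $R(q)$ it applies \eqref{eq:AY} to the restriction of $\varphi$ to $[q,1)$, rescaled to $[0,1)$. From $L(q)$ it applies the mirror image of this rule to the restriction to $[0,q)$. For $q=0$ we use \eqref{eq:AY} at once, and for $q=1$ its mirror image. For constant $\varphi$ we put $\sigma_{\varphi,q}=0$.
\end{defi}

The upper exit has probability $1-q$, so $X_{\sigma_{\varphi,q}}$ has quantile function $\varphi$. For $l\leq x\leq r$ let $\tau_{l,r}$ be the exit time from $(l,r)$.

\begin{thm}\label{thm:static}
Under (A) and (B), for all $p\in\Delta(I)$,
\begin{equation}\label{eq:static}
V(x,p)=\max_{\varphi\in\mathcal Q(x)}\sum_{i=1}^Ip_i\Lambda_i(\varphi).
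\end{equation}
For every maximizer $\varphi$, some trailing rule $\sigma_{\varphi,q}$ is optimal for Player 2, and one can take $q=0$ under (B)(ii). Player 1 has an optimal strategy which in each scenario draws $(l,r)$ at time $0$ and stops at $\tau_{l,r}$.
\end{thm}

For the proof we fix the law of the point at which Player 2 stops, and we show that $\Lambda_i$ is exactly the most she can then guarantee in scenario $i$. In the next two subsections there is a single scenario with convex $f$, and we drop the index.

\subsection{Upper bound by exit times}

\begin{prop}\label{prop:upper}
Let $f$ be convex and let $k$ be the envelope defined above. Let $\nu\in\mathcal T^r$, and let $\varphi$ be the quantile function of $X_\nu$. Then there are $l\leq x\leq r$ with $J(x,\tau_{l,r},\nu)\leq\Lambda(\varphi;f,k)$.
\end{prop}

\begin{proof}
Let $C=\{k=h\}\cup\{0,1\}$. Suppose that $l\leq x\leq r$ belong to $C$, and that $\psi$ is convex on $[0,1]$ with
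\begin{equation}\label{eq:psi}
\psi\geq f\ \text{ on }[l,r],\qquad\psi\geq k\ \text{ at }l\text{ and }r.
\end{equation}
The realized payoff of $(\tau_{l,r},\nu)$ is then at most $\psi(X_{\tau_{l,r}\wedge\nu})$. Hence
\[
J(x,\tau_{l,r},\nu)\leq\E[\psi(X_\nu)]=\int_0^1\psi(\varphi).
\]
If $l,r$ are the points of $C$ nearest to $x$, and $\psi$ is affine and equal to $k$ on $[l,r]$, this bound is $k(x)$. So we may assume that $\Lambda:=\Lambda(\varphi;f,k)<k(x)$.

Let $(q,q')$ attain the minimum in \eqref{eq:Lambda}. Since $f\leq k$, we may replace $q'$ by $1$ if $\varphi$ is constant on $(q',1)$. Likewise we may replace $q$ by $0$ if $\varphi$ is constant on $(0,q)$.

If $q'<1$, then $c_+=\varphi(q')<R(q')$. On $[c_+,1]$ we replace $f$ by the affine function $\ell_+$ which equals $f$ at $c_+$ and $k$ at $R(q')$. If $q>0$, then $c_-=\varphi(q-)>L(q)$. On $[0,c_-]$ we replace $f$ by the affine function $\ell_-$ which equals $f$ at $c_-$ and $k$ at $L(q)$. Call the result $\psi$.

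The slope of $\ell_+$ is at least the difference quotient of $f$ over $[c_+,R(q')]$. The slope of $\ell_-$ is at most the one over $[L(q),c_-]$. Hence $\psi$ is convex. By construction $\int_0^1\psi(\varphi)=\Lambda$.

It remains to choose $l$ and $r$. If $q'=1$, take $r=1$, where $\psi=f=k$. Otherwise
\[
\ell_+(x)\leq\psi(x)\leq\Lambda<k(x).
\]
The interval $\{k\leq\ell_+\}$ contains $R(q')\geq x$ but not $x$, so it lies to the right of $x$. It contains a point $r\in C$, because $k-\ell_+$ is affine on each gap of $C$. Then $\psi(r)\geq\ell_+(r)\geq k(r)$, and $\ell_+\geq f$ between $c_+$ and $r$ by convexity. Choosing $l$ in the symmetric way gives \eqref{eq:psi}.
\end{proof}

\subsection{Lower bound by trailing rules}

In this subsection $f\leq k$ are any convex functions, with $k$ continuous. We write
\[
P(\tau,\sigma)=k(X_\tau)1_{\tau<\sigma}+f(X_\sigma)1_{\sigma\leq\tau}.
\]

\begin{lem}\label{lem:AY}
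Let $X_0=y$, $\varphi\in\mathcal Q(y)$ and $\lambda\in\R$. Assume that
\begin{itemize}
\item[(i)] $\lambda\leq\int_0^qf(\varphi)+(1-q)k(R(q))$ for all $q\in[0,1]$;
\item[(ii)] there is an affine function $a$ with $a\leq k$ on $[0,y]$, $a(y)\geq\lambda$, and $a(\varphi(q))\geq f(\varphi(q))$ whenever $q>0$ and $\varphi(q)<y$.
\end{itemize}
Then $\E[P(\tau,\sigma_\varphi)]\geq\lambda$ for all $\tau\in\mathcal T$.
\end{lem}

\begin{proof}
The case of constant $\varphi$ follows from (i) with $q=1$. Let $\varphi$ be non-constant, so that $y>0$, and write $\sigma=\sigma_\varphi$.

\emph{Step 1: Lowering $f$.} For $\kappa\in\R$ put
\[
f_\kappa(z)=\inf_{z'\leq z}\{f(z')+\kappa(z-z')\}.
\]
This is a convex minorant of $f$, equal to $f$ on an initial interval and affine on the rest of $[0,1]$. The integral $\int_0^1f_\kappa(\varphi)$ is continuous in $\kappa$ and tends to $-\infty$ as $\kappa\to-\infty$. As $\kappa\to\infty$, $f_\kappa$ increases to $f$ on $[0,1)$ and to $f(1-)$ at $1$. We prolong the family by raising the value at $1$ from $f(1-)$ to $f(1)$. Since $\lambda\leq\int_0^1f(\varphi)$, some member $\bar f$ of the family satisfies $\int_0^1\bar f(\varphi)=\lambda$.

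For $q<1$ we claim that
\begin{equation}\label{eq:tail}
\Phi(q):=\frac1{1-q}\int_q^1\bar f(\varphi)\leq k(R(q)).
\end{equation}
If $\bar f(\varphi)=f(\varphi)$ on $(0,q)$, then $(1-q)\Phi(q)=\lambda-\int_0^qf(\varphi)$ and (i) applies. Otherwise $\varphi$ maps $[q,1)$ into the interval where $\bar f$ is affine. Then $\Phi(q)=\bar f(R(q))\leq k(R(q))$.

\emph{Step 2: The conditional payoff stays below $k$.} On $\{\tau<\sigma\}$ we have $M_\tau=R(q)$ for a unique $q$, and $\varphi(q)<X_\tau\leq R(q)$. If $X$ next hits $\varphi(q)$, the rule stops. If it first hits $R(q)$, the rule continues as the Az\'ema--Yor rule of the restriction of $\varphi$ to $[q,1)$. By the strong Markov property,
\[
\E[\bar f(X_\sigma)\mid\mathcal F_\tau]=\ell_q(X_\tau)\qquad\text{on }\{\tau<\sigma\},
\]
where $\ell_q$ is affine with $\ell_q(\varphi(q))=\bar f(\varphi(q))$ and $\ell_q(R(q))=\Phi(q)$.

By Jensen's inequality $\Phi(q)\geq\bar f(R(q))$. So $\ell_q\leq\bar f$ on $[0,\varphi(q)]$. For $q'\leq q$ it follows that
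\[
(1-q')\,\ell_q(R(q'))=\int_{q'}^q\ell_q(\varphi)+(1-q)\Phi(q)\leq(1-q')\Phi(q').
\]
Together with \eqref{eq:tail}, this gives $\ell_q\leq k$ on $[y,R(q)]$ and $\ell_q(y)\leq\lambda$.

If $X_\tau<y$, then almost surely $M_\tau>y$, so $q>0$. By (ii), $\ell_q\leq a$ at $\varphi(q)$ and at $y$. Hence $\ell_q\leq a\leq k$ between these points. In all cases $\ell_q(X_\tau)\leq k(X_\tau)$, and therefore
\[
\E[P(\tau,\sigma)]\geq\E[\bar f(X_\sigma)]=\lambda.\qedhere
\]
\end{proof}

Condition (ii) can fail at the starting point. We now show that a single preliminary exit is always enough.

\begin{prop}\label{prop:lower}
For every $\varphi\in\mathcal Q(x)$ there is $q^*\in[0,1]$ such that
\[
\E[P(\tau,\sigma_{\varphi,q^*})]\geq\Lambda(\varphi;f,k)\qquad\text{for all }\tau\in\mathcal T.
\]
\end{prop}

\begin{proof}
We may assume that $\varphi$ is not constant. Since $\Lambda(\varphi;f,k)\leq k(x)$, there is an affine minorant of $k$ whose value at $x$ is $\Lambda(\varphi;f,k)$. Subtracting it from $f$ and $k$, we may assume that $k\geq0$ and $\Lambda(\varphi;f,k)=0$. Then $E=\{f\leq0\}$ is an interval containing $x$.

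\emph{Step 1: Choice of $q^*$.} Let $q_0$ be the measure of the set where $\varphi$ is to the left of $E$. Let $1-q_1$ be the measure of the set where it is to the right of $E$. Define the continuous functions
\begin{gather*}
G(q)=\int_0^qf(\varphi),\qquad
G^-(q)=\max_{q'\leq q}\big\{G(q')-q'k(L(q'))\big\},\\
G^+(q)=\min_{q'\geq q}\big\{G(q')+(1-q')k(R(q'))\big\}.
\end{gather*}
The equality $\Lambda(\varphi;f,k)=0$ gives $G^-\leq G^+$. Since $k\geq0$ and $G$ is nondecreasing on $[0,q_0]$ and on $[q_1,1]$, we have $G^-(q_0)\leq G(q_0)$ and $G(q_1)\leq G^+(q_1)$.

The closed sets $\{G\geq G^-\}$ and $\{G\leq G^+\}$ therefore cover $[q_0,q_1]$, and both meet it. By connectedness there is $q^*\in[q_0,q_1]$ with
\begin{equation}\label{eq:split}
G^-(q^*)\leq G(q^*)\leq G^+(q^*).
\end{equation}

\emph{Step 2: The guarantee.} If $\tau$ comes before the preliminary exit, the payoff is $k(X_\tau)\geq0$. By the strong Markov property it is enough to show that each branch of the rule guarantees $0$ from its own starting point. Consider the upper branch, which starts at $y=R(q^*)$.

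If $y\notin E$, we use $P(\tau,\sigma)\geq f(X_{\tau\wedge\sigma})$. By Jensen's inequality the expected payoff is at least $f(y)>0$.

If $y\in E$, we apply Lemma \ref{lem:AY} with $\lambda=0$ and $a=0$. Condition (i) is the right inequality in \eqref{eq:split}. For (ii), let $q>q^*\geq q_0$ and $\varphi(q)<y$. Then $\varphi(q)$ is neither to the left nor to the right of $E$, so $f(\varphi(q))\leq0$.

The lower branch is symmetric and uses the left inequality in \eqref{eq:split}.
\end{proof}

\subsection{Optimal strategies for both players}

We now prove Theorem \ref{thm:static}. By Helly's theorem, $\mathcal Q(x)$ is compact in $L^1$. Each $\Lambda_i$ is upper semicontinuous by (A) and Fatou's lemma. So the maximum in \eqref{eq:static} is attained. Denote it by $\bar V$, and let $\varphi$ be a maximizer.

\emph{Player 2.} Let $i$ be passive, with $f_i\leq\psi\leq h_i$ and $\psi$ concave. On $\{\tau<\sigma\}$ we have
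\[
h_i(X_\tau)\geq\psi(X_\tau)\geq\E[f_i(X_\sigma)\mid\mathcal F_\tau].
\]
Thus every trailing rule for $\varphi$ guarantees $\Lambda_i(\varphi)$ in scenario $i$.

Under (B)(i), take $q$ from Proposition \ref{prop:lower} for the active scenario, if there is one. Under (B)(ii), take $q=0$. Lemma \ref{lem:AY} then applies to every active scenario, with $\lambda=\Lambda_i(\varphi)$ and $a=k_i$ on $[0,x]$. In both cases $\sigma_{\varphi,q}$ guarantees the vector $(\Lambda_i(\varphi))_i$, and hence the expected payoff $\bar V$.

\emph{Player 1.} Let $\mathcal M$ be the set of $I$-tuples of probability measures on $[0,x]\times[x,1]$, regarded as mixtures of the times $\tau_{l,r}$. It is convex and weakly compact. Let $\nu$ be a finite mixture of stopping times. We use Proposition \ref{prop:upper} in the active scenarios and $\tau_{0,1}=\zeta$ in the passive ones. This gives
\[
\inf_{\mu\in\mathcal M}\sum_ip_iJ_i^\circ(x,\mu_i,\nu)\leq\bar V.
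\]

If $(l_j,r_j)\to(l,r)$, then $\tau_{l_j,r_j}\to\tau_{l,r}$ almost surely. The integrand in $J_i^\circ$ is lower semicontinuous in $\tau$, since $h$ is continuous and $f\leq h$. The sum above is therefore lower semicontinuous in $\mu$, and it is affine in $\mu$ and in $\nu$.

Kneser's minimax theorem \cite{Kn} applies to such a function on the product of a compact convex set and a convex set. It provides $\mu^*\in\mathcal M$ with $\sum_ip_iJ_i^\circ(x,\mu_i^*,\sigma)\leq\bar V$ for all $\sigma\in\mathcal T$. By dominated convergence,
\[
J_i(x,\mu_i^*,\sigma)=\lim_{j\to\infty}J_i^\circ\big(x,\mu_i^*,(\sigma+1/j)\wedge\zeta\big).
\]
Hence $J(x,p,\mu^*,\sigma)\leq\bar V$ for all $\sigma$, and $(\mu^*,\sigma_{\varphi,q})$ is a saddle point. \qed

\begin{rem}
In the game of \cite{DHP} there are scalar payoffs $\mathsf f\leq\mathsf h$, and the minimizer knows $X_\zeta$. Since $\mathbb P(X_\zeta=1\mid\mathcal F_t)=X_t$, this is our game with $p=(\frac12,\frac12)$ and
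\[
f=\big(2x\,\mathsf f,\ 2(1-x)\,\mathsf f\big),\qquad h=\big(2x\,\mathsf h,\ 2(1-x)\,\mathsf h\big).
\]
Theorem \ref{thm:value} gives its value for all payoffs satisfying (A). Theorem \ref{thm:static} gives a saddle point whenever $x\,\mathsf f$ is convex and $(1-x)\,\mathsf f$ is concave. The assumptions of \cite{DHP} include this concavity but do not require this convexity, so neither saddle point result contains the other.
\end{rem}

\subsection{The example revisited}\label{sec:back}

We return to Section \ref{sec:example}. Let $\vartheta_z$ be the law with density $\delta^{-1}e^{-(y-z)/\delta}$ on $(z,z^*)$ whose remaining mass is shared equally between $z^*$ and $1$. It has mean $z+\delta$ and variance $\delta^2$. Each of its upper tails has variance at most $\delta^2$.

The Az\'ema--Yor rule of $\vartheta_z$ is the proposed strategy of Player 2. Lemma \ref{lem:AY} applies with $k=h_1$, $\lambda=h_1(x)$, and $a$ the tangent to $h_1$ at $x$. Scenario 2 is passive. So she guarantees the vector $(h_1(x),\int f_2\,d\vartheta_z)$.

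Solving \eqref{eq:beta} shows that $\beta(z)$ is the average of $\rho$ for the probability density
\[
s\mapsto\delta^{-2}\int(y-s)^+\vartheta_z(dy)\qquad\text{on }(z,1).
\]
By Taylor's formula, her guarantee yields the right-hand side of \eqref{eq:example}. We also see that $0\leq\beta\leq\rho$, so $\beta$ is nonincreasing.

Let $T(\cdot,z)$ equal $\beta(z)f_1+f_2$ on $[0,z]$, and continue it by its tangent on $[z,1]$. It is concave. For $z\leq y\leq z+2\delta$,
\[
T(y,z)-\beta(z)f_1(y)-f_2(y)=2\int_z^y(y-s)\big(\rho(s)-\beta(z)\big)\,ds\geq0.
\]
Indeed, the density proportional to $y-s$ on $(z,y)$ has hazard rate $2/(y-s)$. The density defining $\beta(z)$ has the smaller hazard rate $\max\{1/\delta,2/(1-s)\}$, and $\rho$ is nonincreasing.

Moreover \eqref{eq:beta} gives $\partial_zT(y,z)=\beta'(z)h_1(y)$ at $y=z+\delta$. By It\^o's formula,
\[
T(X_t,Z_t)-\int_0^th_1(X_s)\,d\beta(Z_s)
\]
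is a supermartingale. Since $X\leq Z+2\delta$, the proposed strategy of Player 1 concedes at most $(p_1-p_2\beta(z))h_1(x)+p_2T(x,z)$. This is again the right-hand side of \eqref{eq:example}.

\section{Bellman functions}

In this section $I=2$, $f$ is continuous, $f_1$ and $h_1$ are convex, and $f_2$ is concave. Let $\mathcal A$ be the class of measurable functions $\varphi:(0,1)\to[0,1]$ such that
\begin{equation}\label{eq:class}
\frac1{|E|}\int_Ef_1(\varphi)\leq h_1\Big(\frac1{|E|}\int_E\varphi\Big)\qquad\text{for every interval }E\subset(0,1).
\end{equation}
For $f_1=x^2$ and $h_1=x^2+\delta^2$, this says that the quadratic BMO seminorm of $\varphi$ is at most $\delta$. The associated Bellman function (see \cite{SZ}) is
\[
\mathbf B(x,y)=\sup\Big\{\int_0^1f_2(\varphi):\ \varphi\in\mathcal A,\ \int_0^1\varphi=x,\ \int_0^1f_1(\varphi)=y\Big\},
\]
with $\sup\emptyset=-\infty$.

\begin{thm}\label{thm:bellman}
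Under these assumptions,
\[
V(x,p)=\sup\Big\{\int_0^1\langle p,f(\varphi)\rangle:\ \varphi\in\mathcal A,\ \int_0^1\varphi=x\Big\},
\]
and for $y\geq f_1(x)$,
\[
\mathbf B(x,y)=\sup\{z:(y,z)\in K_x\}=\inf_{p\in\Delta(2),\ p_2>0}\frac{V(x,p)-p_1y}{p_2}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: From functions to the hull.} Let $\varphi\in\mathcal A$ have mean $x$. We show that $\int_0^1f(\varphi)\in K_x$. This is clear if $x\in\{0,1\}$, so let $x\in(0,1)$.

Let $\varphi^*\in\mathcal Q(x)$ be the monotone rearrangement of $\varphi$. Following \cite{Kl}, we check \eqref{eq:class} for $\varphi^*$ on $E=(q,1)$. Let $r\geq x$ be the average of $\varphi^*$ on $E$. We may assume that $c=\varphi^*(q)<r$. Let $\ell$ be affine with $\ell(c)=f_1(c)$ and $\ell(r)=h_1(r)$. The function $\psi=(f_1-\ell)1_{[c,1]}$ is nonpositive on $[0,r]$, and $\psi\leq f_1-\ell$ everywhere.

The rising sun lemma (see \cite{Kl}) provides disjoint intervals $E_j$ on which $\varphi$ has average $r$, and outside which $\varphi\leq r$ almost everywhere. Hence
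\[
\int_Ef_1(\varphi^*)-|E|h_1(r)=\int_0^1\psi(\varphi)\leq\sum_j\int_{E_j}(f_1-\ell)(\varphi)\leq0.
\]
The intervals $(0,q)$ are treated alike. Therefore $\Lambda(\varphi^*;f_1,h_1)=\int_0^1f_1(\varphi)$. By Proposition \ref{prop:lower}, and since scenario 2 is passive, a trailing rule guarantees $\int_0^1f(\varphi)$. This vector is in $K_x$ by Theorem \ref{thm:value}.

\emph{Step 2: From the hull to functions.} We show that for $(y,z)\in K_x$ there is $\varphi\in\mathcal A\cap\mathcal Q(x)$ with
\begin{equation}\label{eq:moments}
\int_0^1f_1(\varphi)=y\vee f_1(x),\qquad\int_0^1f_2(\varphi)\geq z.
\end{equation}
The class $\mathcal A$ is closed under almost everywhere convergence. By Helly's theorem and Lemma \ref{lem:hull}, it is thus enough to treat points of $F^\infty$. Take $U$ and $\sigma$ from Proposition \ref{prop:uninformed}. Let $\sigma'\leq\sigma$ be the first time at which $U^1\leq f_1(X)$, and let $\varphi$ be the quantile function of $X_{\sigma'}$. Optional sampling and the concavity of $f_2$ give \eqref{eq:moments}.

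If $y\leq f_1(x)$, then $\varphi$ is constant and belongs to $\mathcal A$. Otherwise $\sigma'$ guarantees $y$ in scenario 1. Proposition \ref{prop:upper} then gives $\int_0^1f_1(\varphi)\leq\Lambda(\varphi;f_1,h_1)$. So \eqref{eq:class} holds on all initial and final intervals.

Now let $E$ be an interval on which $\varphi$ is not constant. As $\varphi$ is monotone, $E$ lies in an initial or final interval $E'$ on which $\varphi$ has the same average. Let $\ell$ be affine and equal to $f_1$ at the two extreme values of $\varphi$ on $E$. Then $(f_1-\ell)(\varphi)$ is nonpositive on $E$ and nonnegative on $E'\setminus E$. So the average of $f_1(\varphi)$ on $E$ is at most its average on $E'$, and $\varphi\in\mathcal A$.

The two steps and \eqref{eq:value} give the formula for $V$ and the first formula for $\mathbf B$. The second follows by separating points from the closed convex set $K_x$, using the continuity of $V$ in $p$.
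\end{proof}

\begin{rem}
For BMO, the concavity of $f_2$ is no restriction among $C^2$ functionals, since subtracting $Cx^2$ from $f_2$ subtracts $Cy$ from $\mathbf B$. For instance, $f_2=e^{\theta x/\delta}-Cx^2$ with $0<\theta<1$ and $C$ large falls under Section \ref{sec:example}. The extremal law at $y=x^2+\delta^2$ is then $\vartheta_{x-\delta}$. As $\delta\to0$,
\[
\int e^{\theta(s-x)/\delta}\,\vartheta_{x-\delta}(ds)\longrightarrow\frac{e^{-\theta}}{1-\theta},
\]
which is the sharp John--Nirenberg constant found in \cite{SV}.
\end{rem}

\section{Unknown drift}

We finally let the scenario act on the dynamics, as in \cite{DEG}. In scenario $i$ the payoff $J_i$ is now computed under the law $\mathbb P_i$ of
\[
dX_t=b_i(X_t)\,dt+dB_t,\qquad t<\zeta,
\]
where $b_i\in C^1([0,1])$. Player 2 then also learns from the path of $X$. Put
\[
\chi_i(y)=\int_0^yb_i,\qquad s_i(y)=\int_0^ye^{-2\chi_i}.
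\]
In this section a chord is the graph, contained in $D$, of a map $u:[l,r]\to\R^I$ with $l<r$ such that each $u_i$ is an affine function of the scale function $s_i$. Let $K^b$ be the corresponding hull of $F$.

\begin{thm}\label{thm:drift}
Under (A), and for $b_i\in C^1([0,1])$, the game with unknown drift has the value $V(x,p)=\sup_{u\in K^b_x}\langle p,u\rangle$.
\end{thm}

\begin{proof}
\emph{Step 1: Lower bound.} Lemma \ref{lem:hull} holds for $K^b$ with the same proof. In (i) we replace $cx$ by $cs_i(x)$ in coordinate $i$. In (ii) we use that every coordinate is monotone along a chord. In (iii) the height of the chord over $x$ tends to the average of its end values as $\kappa\to0$, because $s_i$ is $C^1$ with $s_i'>0$. Proposition \ref{prop:uninformed} also holds, with $U^i$ a $\mathbb P_i$-martingale. Hence $V^-\geq v$, where $v(x,\cdot)$ is the support function of $K^b_x$.

\emph{Step 2: A weighted projection.} Normalize the payoffs as in Section \ref{sec:proof}, and work under the driftless law. By Girsanov's theorem, the density process of $\mathbb P_i$ up to time $\zeta$ is
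\[
\Gamma^i_t=e^{\chi_i(X_t)}A^i_t,\qquad A^i_t=\exp\Big(-\chi_i(x)-\int_0^tc_i(X_s)\,ds\Big),\qquad c_i=\tfrac12(b_i'+b_i^2).
\]
It is uniformly integrable because $\mathbb P_i(\zeta<\infty)=1$. For $a\in(0,\infty)^I$ and $m\in\mathbb N^I$ put
\[
w(y,a,m)=\max_{u\in K^b_y}\sum_ia_ie^{\chi_i(y)}\Big(m_iu_i-\frac\eta2u_i^2\Big),
\]
and let $\pi(y,a,m)$ be the maximizer.

Write $\gamma_i=a_ie^{\chi_i(y)}$. The proof of Lemma \ref{lem:w} shows that $w$ and $\pi$ are continuous in $(y,a)$, and that
\begin{equation}\label{eq:d1}
\sum_i\gamma_i\big(m_if_i(y)-2\eta\big)\leq w(y,a,m)\leq\sup_{u\in K^b_y}\sum_i\gamma_im_iu_i.
\end{equation}
It also shows that $\pi_i=h_i(y)$ implies $m_i\geq1$ and
\begin{equation}\label{eq:d2}
w(y,a,m-e_i)+\gamma_ih_i(y)\leq w(y,a,m)+\frac{\gamma_i}{2\eta}.
\end{equation}
By the envelope theorem, $\partial_{a_i}w=e^{\chi_i}(m_i\pi_i-\frac\eta2\pi_i^2)$, which is continuous.

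\emph{Step 3: A differential inequality.} Fix $m$ and let $O=\{(y,a):0<y<1,\ \pi<h(y)\}$. For $(y,a)\in O$ and small $\kappa$, the points $(y\pm\kappa,\pi(y\pm\kappa,a,m))$ are joined by a chord $u$, which lies in $K^b$. Since $\frac12u_i''+b_iu_i'=0$, the functions
\[
Q_i=e^{\chi_i}\Big(m_iu_i-\frac\eta2u_i^2\Big)
\]
satisfy $\frac12Q_i''\leq c_iQ_i$. Moreover $\sum_ia_iQ_i\leq w(\cdot,a,m)$, with equality at $y\pm\kappa$. Omitting the arguments $a$ and $m$, we obtain
\[
\frac{w(y+\kappa)+w(y-\kappa)-2w(y)}{2\kappa^2}\leq\sum_ic_i(y)\,a_i\,\partial_{a_i}w(y)+o(1),
\]
locally uniformly in $O$ as $\kappa\to0$.

Thus $\frac12\partial_{yy}w\leq\sum_ic_ia_i\partial_{a_i}w$ in $O$ in the sense of distributions, and the right-hand side is continuous. Mollification and It\^o's formula show that $w(X_t,A_t,m)$ is a supermartingale up to the exit from any compact subset of $O$. By \eqref{eq:d1}, $|w|$ is bounded by a multiple of $\sum_i\Gamma^i$. So the same holds up to the exit from $O$.

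\emph{Step 4: Upper bound.} Player 1 uses $n$ tokens as in Section \ref{sec:informed}. With stock $m$, he now spends a token of colour $i$ as soon as $t<\zeta$ and $\pi_i(X_t,A_t,m)=h_i(X_t)$. By Step 3 and \eqref{eq:d2}, the process
\[
w(X_t,A_t,n(t))+\sum_{\tau_{ij}\leq t,\ \tau_{ij}<\zeta}\Gamma^i_{\tau_{ij}}\Big(h_i(X_{\tau_{ij}})-\frac1{2\eta}\Big)
\]
is a supermartingale of class (D), starting at or below $w(x,A_0,n)$. We have $\Gamma_0=\one$, and $\Gamma^i$ has mean $1$ at every stopping time. Hence \eqref{eq:d1} gives, for all $\sigma\in\mathcal T$,
\[
NJ(x,n/N,\mu,\sigma)\leq v(x,n)+2I\eta+\frac N{2\eta}.
\]
We conclude as in Section \ref{sec:proof}.
\end{proof}

\section{Appendix: Comparison}

We prove Theorem \ref{thm:unique}. The hull has the stated properties by Lemmas \ref{lem:hull} and \ref{lem:taut}. Any set $S$ with these properties contains $K$ by minimality. The following gives the reverse inclusion.

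\begin{prop}
Let $S\subset D$ be closed, with $S_x\subset F_x$ for $x\in\{0,1\}$. If $S$ has no locally exposed point outside $F$, then $S\subset K$.
\end{prop}

\begin{proof}
Put $d(x,u)=\min\{c\in\R:u-c\one\in K_x\}$. By Theorem \ref{thm:value}, this is the convex conjugate of $V(x,\cdot)$, the analogue of the conjugate used in \cite{G}. It is continuous, by Lemma \ref{lem:hull}(ii) and the closedness of $K$. Also $d\leq\omega$ on $D$, and $K=\{d\leq0\}$.

Suppose that $d>0$ somewhere on $S$. The function
\[
\theta(x,u)=x^2+\sum_i\big(e^{u_i}+u_i\big)
\]
is strictly convex. On $D$ it is bounded above and tends to $-\infty$ at infinity. For small $\epsilon>0$, the function $d+\epsilon\theta$ therefore attains its maximum on $S$ at a point $\bar z=(\bar x,\bar u)$ with $d(\bar z)>0$. In particular $\bar z\notin F$ and $0<\bar x<1$.

We have $\bar u-d(\bar z)\one<h(\bar x)$. Hence, for $(x,u)$ near $\bar z$, the points $(x,u-d(x,u)\one)$ of $K$ lie in a ball contained in $D$. The intersection of $K$ with this ball is convex, by stability and Lemma \ref{lem:hull}(iii). It follows that $d$ is convex near $\bar z$.

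So $d+\epsilon\theta$ is strictly convex near $\bar z$. Let $\xi$ be a subgradient at $\bar z$. For $z\in S\setminus\{\bar z\}$ close to $\bar z$,
\[
\langle\xi,z-\bar z\rangle<(d+\epsilon\theta)(z)-(d+\epsilon\theta)(\bar z)\leq0.
\]
Thus $\bar z$ is locally exposed, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} R.~J. Aumann and S.~Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.}, 54:159--180, 1986.

\bibitem{AM} R.~J. Aumann and M.~B. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, pages 90--115. Springer, 1979.

\bibitem{B} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem{CR} P.~Cardaliaguet and C.~Rainer. Stochastic differential games with asymmetric information. \emph{Appl. Math. Optim.}, 59:1--36, 2009.

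\bibitem{CW} R.~V. Chacon and J.~B. Walsh. One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, Lecture Notes in Math. 511, pages 19--23. Springer, 1976.

\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.}, 107:173--212, 2003.

\bibitem{DEG} T.~De Angelis, E.~Ekstr\"om and K.~Glover. Dynkin games with incomplete and asymmetric information. \emph{Math. Oper. Res.}, 47:560--586, 2022.

\bibitem{DHP} T.~De Angelis, D.~Hobson and J.~Palczewski. Perfect Bayesian equilibrium in a zero-sum stopping game with asymmetric foresight. arXiv:2611.37163, 2026.

\bibitem{DMP} T.~De Angelis, N.~Merkulov and J.~Palczewski. On the value of non-Markovian Dynkin games with partial and asymmetric information. \emph{Ann. Appl. Probab.}, 32:1774--1813, 2022.

\bibitem{DPS} T.~De Angelis, J.~Palczewski and J.~Smith. Martingale theory for Dynkin games with asymmetric information. arXiv:2510.15616, 2025.

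\bibitem{DY} E.~B. Dynkin and A.~A. Yushkevich. \emph{Markov Processes: Theorems and Problems}. Plenum Press, 1969.

\bibitem{EV} E.~Ekstr\"om and S.~Villeneuve. On the value of optimal stopping games. \emph{Ann. Appl. Probab.}, 16:1576--1596, 2006.

\bibitem{GG} F.~Gensbittel and C.~Gr\"un. Zero-sum stopping games with asymmetric information. \emph{Math. Oper. Res.}, 44:277--302, 2019.

\bibitem{G} C.~Gr\"un. On Dynkin games with incomplete information. \emph{SIAM J. Control Optim.}, 51:4039--4065, 2013.

\bibitem{ISVZ} P.~Ivanisvili, D.~M. Stolyarov, V.~I. Vasyunin and P.~B. Zatitskiy. Bellman function for extremal problems in BMO II: evolution. \emph{Mem. Amer. Math. Soc.}, 255, 2018.

\bibitem{Kl} I.~Klemes. A mean oscillation inequality. \emph{Proc. Amer. Math. Soc.}, 93:497--500, 1985.

\bibitem{Kn} H.~Kneser. Sur un th\'eor\`eme fondamental de la th\'eorie des jeux. \emph{C. R. Acad. Sci. Paris}, 234:2418--2420, 1952.

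\bibitem{P} G.~Peskir. A duality principle for the Legendre transform. \emph{J. Convex Anal.}, 19:609--630, 2012.

\bibitem{S} J.~Sexton. Nash equilibrium and the Legendre transform in optimal stopping games with one dimensional diffusions. arXiv:1301.0028, 2013.

\bibitem{SV} L.~Slavin and V.~Vasyunin. Sharp results in the integral-form John--Nirenberg inequality. \emph{Trans. Amer. Math. Soc.}, 363:4135--4169, 2011.

\bibitem{SZ} D.~M. Stolyarov and P.~B. Zatitskiy. Theory of locally concave functions and its applications to sharp estimates of integral functionals. \emph{Adv. Math.}, 291:228--273, 2016.

\end{thebibliography}

\end{document}
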